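# Sharp Dimension Limits for the Total Variation Normality of Kernel Covariance Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of spot and integrated covariance are asymptotically normal when the number $d$ of assets is fixed. We determine how fast $d$ may grow with the number $n$ of returns if normality is to hold in total variation. We assume no leverage or noise, a bounded drift, and a well-conditioned Hölder covariance path. The main tool is an asymptotically exact formula for the distance to normality of a sum of Gaussian outer products with small signed weights and non-commuting covariances.

For a fixed bandwidth and Hölder exponent above $1/4$, a Lipschitz kernel gives a uniformly normal estimator exactly when $d=o(n^{1/3})$. Giving a small random fraction of the returns a negative weight extends the range to $d=o(n^{1/2})$, at an arbitrarily small cost in variance. No quadratic estimator, given its coefficients, is uniformly normal beyond this range.

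For a shrinking bandwidth and a compactly supported Lipschitz kernel $K$, we find necessary and sufficient conditions. Over all degrees of smoothness, the best exponent is $1/4$ if $K\ge0$, $2/7$ if $\int K^3\neq0$, and $2/5$ if $\int K^3=0$. We also treat threshold estimators under compound Poisson jumps.

***Keywords:*** high-frequency data; kernel estimation; signed Wishart matrix; total variation; jump

MOS subject classification: 62G20, 60B20, 60F05.

## 1 Introduction

Inference on a covariance matrix usually replaces the law of the estimation error by a Gaussian law. This is valid for all tests and confidence regions at once exactly when the two laws are close in total variation. We ask for how many assets this is true of kernel covariance estimators.

Two lines of work meet in this question. The first concerns high-frequency data. Barndorff-Nielsen and Shephard (2004) proved the central limit theorem for realized covariance, and Kristensen (2010) studied kernel estimators of spot variance. Mustafayeva and Wang (2019), henceforth MW, obtained Gaussian limits for the kernel covariance estimator with fixed and shrinking bandwidth, and for a threshold version. They keep $d$ fixed, and they allow higher-order kernels, which take negative values. Koike (2019) lets $d$ grow for realized covariance, but approximates probabilities of rectangle-type sets.

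The second line compares Wishart and Gaussian matrices. For equal weights and constant covariance, Jiang and Li (2015) and Bubeck et al. (2016) found the threshold $d^3\asymp n$. Rácz and Richey (2019) computed the limiting distance; see Meyer (2026) for a non-asymptotic bound. Eldan and Mikulincer (2020) and Brennan et al. (2022) treat non-negative weights with the diagonal removed. Nourdin and Zheng (2022) give Wasserstein bounds under separable correlation.

Closest to our improvement is Brennan et al. (2021). They show that when only a bipartite set of entries is kept, four-cycles replace triangles as the obstruction to normality. Bresler and Harbuzova (2025) use a limit theorem of this kind to work in the range $d^2\ll n$. After symmetrization, the bipartite case corresponds to equally many weights $+1$ and $-1$. Such weights sum to zero and do not estimate a covariance. To our knowledge, no total variation result covers general signed weights or a covariance matrix that changes arbitrarily between observations. A kernel estimator has both features.

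We make three contributions. First, we find the exact asymptotic distance to normality in this setting. It is determined by the third and fourth cumulants. Negative weights can cancel the third, but never the fourth. Second, we derive the exact range of dimensions for each of the three limit theorems of MW. Third, we construct weights and kernels that enlarge the range by a power of $n$, with matching lower bounds.

The proof starts from the saddlepoint inversion formula of Daniels (1954). Chételat and Wells (2019) apply a different Fourier method to the ordinary Wishart law. The difficulty here is that the integral has dimension of order $d^2$, which may be comparable to the sample size. We control it by Gaussian concentration and isoperimetry.

Section 2 gives the setup and the results for continuous prices. Section 3 adds jumps, Section 4 constructs kernels, and Section 5 concludes. The proofs are in the appendices.

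## 2 Kernel Covariance Estimation in Growing Dimension

### 2.1 Setup and the Estimator

The $d$-dimensional log-price follows
$$dX(t)=\mu(t)\,dt+\theta(t)\,dW(t),\qquad \Sigma(t)=\theta(t)\theta(t)^\top,\qquad t\in[0,1].$$
It is observed at $t_i=i/n$, and $d$ may depend on $n$. Put $\Delta_iX=X(t_i)-X(t_{i-1})$ and $K_h(z)=K(z/h)/h$. For a fixed $\tau\in(0,1)$, the kernel covariance estimator is
$$\widehat{KCV}=\sum_{i=1}^nK_h(t_{i-1}-\tau)\,\Delta_iX\,\Delta_iX^\top .$$
For fixed $h$ it estimates $KCV=\int_0^1K_h(t-\tau)\Sigma(t)\,dt$. For $h\to0$ it estimates $\Sigma(\tau)$.

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with inner product $\operatorname{tr}(xy)$. We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix, tensor or operator. Let $\Omega(t)$ be the operator $x\mapsto2\Sigma(t)x\Sigma(t)$ on $\mathbb S$. The Gaussian limits found by MW are
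$$G_{\rm fix}\sim \mathcal N\Big(0,\int_0^1K_h^2(t-\tau)\,\Omega(t)\,dt\Big),\qquad G_{\rm spot}\sim \mathcal N\Big(0,\ \Omega(\tau)\int K^2\Big).$$
The total variation distance between the laws of two random elements is denoted by $\mathrm{TV}$.

### 2.2 Asymptotic Properties

Fix $\Lambda>1$ and $\beta>0$.

**Assumption 1.** The pair $(\mu,\theta)$ is independent of $W$.

This excludes leverage, as in MW. All laws below are conditional on $(\mu,\theta)$, which we therefore treat as deterministic.

**Assumption 2.** For all $t$, $\Lambda^{-1}I\preceq\Sigma(t)\preceq\Lambda I$ and $\mu(t)^\top\mu(t)\le\Lambda$. With $m=\lceil\beta\rceil-1$, the first $m$ derivatives of $\Sigma$ have operator norm at most $\Lambda$, and
$$\|\Sigma^{(m)}(t)-\Sigma^{(m)}(t')\|\le\Lambda|t-t'|^{\beta-m}.$$

Total variation is invariant under invertible linear maps of the prices. So, in this section, the conclusions about normality only require Assumption 2 after some such map.

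**Assumption 3.** The kernel $K$ is Lipschitz and $\int K=1$. If $h$ is fixed, $K_h(\cdot-\tau)$ is not identically zero on $[0,1]$. If $h\to0$, then $K$ vanishes outside $[-1,1]$ and $nh\to\infty$.

The kernel may change sign. Convergence of an estimator is called *uniform* if it is uniform over all models satisfying Assumptions 1 and 2.

We begin with general weighted sums. Let $Y_i\sim \mathcal N(m_i,\Sigma_i)$ be finitely many independent vectors in $\mathbb R^d$, and let $w_i$ be real numbers. Suppose that, for a constant $\Gamma$,
$$\Lambda^{-1}I\preceq\Sigma_i\preceq\Lambda I,\qquad\sum_im_i^\top m_i\le\Lambda,\qquad\Gamma^{-1}\le\sum_iw_i^2\le\Gamma. \tag{1}$$
No relation between the $\Sigma_i$ is assumed. Define
$$S=\sum_iw_i(Y_iY_i^\top-\Sigma_i),\qquad\Omega_wx=2\sum_iw_i^2\,\Sigma_ix\Sigma_i,\qquad G\sim \mathcal N(0,\Omega_w).$$
Let $\kappa_k$ be the $k$-th cumulant tensor of $\Omega_w^{-1/2}S$, computed with all $m_i=0$, and put
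$$\sigma^2=\frac{\|\kappa_3\|_F^2}{3!}+\frac{\|\kappa_4\|_F^2}{4!}.$$

**Theorem 1.** *Assume (1).*

*(a) With constants depending only on $\Lambda$ and $\Gamma$,*
$$\sigma\asymp\Big\|\sum_iw_i^3\,\Sigma_i^{\otimes3}\Big\|_F+d^2\sum_iw_i^4 .$$

*(b) Suppose that at most $\Gamma N$ weights are non-zero and that $|w_i|\le\Gamma N^{-1/2}$. Then, as $N\to\infty$,*
$$\mathrm{TV}(S,G)=2\Phi(\sigma/2)-1+o(1),$$
*uniformly in $d$, $(w_i)$, $(m_i)$ and $(\Sigma_i)$. Here $\Phi$ is the standard normal distribution function.*

*(c) Suppose that all $m_i=0$ and that, along a sequence, $\mathrm{TV}(S,G')\to0$ for some Gaussian elements $G'$ of $\mathbb S$. Then $\sigma\to0$, $\|EG'\|_F\to0$ and $\|\operatorname{Cov}G'-\Omega_w\|_F\to0$.*

*Proof.* We write the ratio of the two densities as a Gaussian average over complex matrices and discard the large frequencies. What remains is asymptotically log-normal. See Appendix A. ∎

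**Remark: constant covariance.** If all $\Sigma_i$ are equal and $\sum w_i^2=1$, formula (3) in Appendix A gives
$$\sigma^2=\big(1+O(1/d)\big)\Big\{\frac{d^3}6\Big(\sum w_i^3\Big)^2+\frac{d^4}8\Big(\sum w_i^4\Big)^2\Big\}.$$
Equal weights recover the limit of Rácz and Richey (2019). If $\sum w_i^3=0$, the transition moves from $d^3\asymp N$ to $d^2\asymp N$.

When $\Sigma$ varies, the cubes have to cancel locally in time. We achieve this as follows. Fix an integer $a\ge2$ and divide the returns into consecutive blocks of length $a^3+1$. In each block mark one index uniformly at random, independently of everything else. Set
$$\omega_i=\frac{a^3+1}{a^3-a}\times\begin{cases}-a,&i\text{ marked},\\ 1,&\text{otherwise},\end{cases}$$
and set $\omega_i=1$ in an incomplete last block. Over a complete block, the averages of $\omega_i$, $\omega_i^2$ and $\omega_i^3$ are
$$1,\qquad v_a=1+\frac a{(a-1)^2},\qquad0 .$$
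The *sign-flipped estimator* is
$$\widehat{KCV}_a=\sum_{i=1}^n\omega_i\,K_h(t_{i-1}-\tau)\,\Delta_iX\,\Delta_iX^\top .$$

**Theorem 2.** *Let Assumptions 1–3 hold with $h$ fixed and $\beta>1/4$.*

*(a) Uniformly,*
$$\mathrm{TV}\big(\sqrt n(\widehat{KCV}-KCV),\,G_{\rm fix}\big)=2\Phi(\sigma_n/2)-1+o(1),$$
*where $\sigma_n$ is the value of $\sigma$ for the kernel weights, and*
$$\sigma_n\asymp\frac1{\sqrt n}\Big\|\int_0^1K_h^3(t-\tau)\,\Sigma(t)^{\otimes3}dt\Big\|_F+\frac{d^2}n .$$
*The distance tends to zero uniformly if and only if $d^3/n\to0$. If $K\ge0$, this condition is necessary along every sequence of models.*

*(b) If $d^2/n\to0$, then uniformly*
$$\mathrm{TV}\big(\sqrt n(\widehat{KCV}_a-KCV),\,\sqrt{v_a}\,G_{\rm fix}\big)\to0 .$$
*This also holds, in probability, for the law given $(\omega_i)$.*

*(c) Let $\mu=0$ and $\Sigma\equiv I$, and let $(c_{ij})$ be non-zero deterministic symmetric $n\times n$ arrays. If the total variation distance from $\sum_{i,j}c_{ij}\Delta_iX\Delta_jX^\top$ to some Gaussian law tends to zero, then $d^2/n\to0$.*

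*Proof.* See Appendix B. ∎

Since $v_a\to1$ as $a\to\infty$, the step from $n^{1/3}$ to $n^{1/2}$ costs as little variance as one wishes. Part (c) shows that neither other weights nor products of different returns give a further gain.

For a shrinking bandwidth, three integers attached to the kernel matter:

- $r$ is the order of $K$, that is, the smallest $j\ge1$ with $\int u^jK(u)\,du\ne0$.
- $s=2$ if $\int uK^2(u)\,du=0$, and $s=1$ otherwise.
- $q=2$ if $\int K^3=0$, and $q=3$ otherwise.

Put $b=\min(\beta,r)$.

**Theorem 3.** *Let Assumptions 1–3 hold with $h\to0$. Then*
$$\mathrm{TV}\big(\sqrt{nh}\,(\widehat{KCV}-\Sigma(\tau)),\,G_{\rm spot}\big)\to0$$
*uniformly if and only if*
$$d\,nh^{2b+1}\to0,\qquad d\,h^s\to0,\qquad\frac{d^{\,q}}{nh}\to0. \tag{2}$$
*Such a bandwidth exists if and only if $d=o(n^\alpha)$, where*
$$\alpha=\min\Big\{\frac{2b}{q(2b+1)+1},\ \frac s{qs+1}\Big\}.$$

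*Proof.* See Appendix C. ∎

For fixed $d$ and $r\ge\beta$, (2) reduces to the bandwidth conditions in Theorem 2 of MW. The middle condition arises because the covariance of the estimator averages $\Omega(t)$ against $K^2$. Its second-order error cannot be removed, since $\int u^2K^2>0$. This is why $\alpha\le2/5$ however smooth the path is.

## 3 Jump Case: Threshold Estimation in Growing Dimension

Now add to $X$ an independent compound Poisson process of fixed intensity $\lambda>0$. The law of the jump sizes is arbitrary and may depend on $n$. Uniformity now includes this law. The threshold estimator is
$$\widehat{TCV}=\sum_{i=1}^nK_h(t_{i-1}-\tau)\,\Delta_iX\,\Delta_iX^\top\,\mathbb 1\{\Delta_iX^\top\Delta_iX\le\varrho_n\}.$$
We write $\widehat{TCV}_a$ for the same sum with the multipliers $\omega_i$.

**Assumption 4.** $\varrho_n\ge24\Lambda(d+\log n)/n$.

MW use $d$ times a level of larger order than $(\log n)/n$. When applied to the squared norm, as in Mancini (2009), their level satisfies Assumption 4 for large $n$.

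**Theorem 4.** *Let Assumptions 1–4 hold.*

*(a) If $h\to0$, Theorem 3 holds for $\widehat{TCV}$ without change.*

*(b) Let $h$ be fixed and $\beta>1/4$. Then $\mathrm{TV}(\sqrt n(\widehat{TCV}-KCV),G_{\rm fix})\to0$ uniformly if and only if $d^3/n\to0$ and $\sqrt n\,\varrho_n\to0$.*

*(c) Let $h$ be fixed, $\beta>1/4$ and $\sqrt n\,\varrho_n\to0$. Then $\mathrm{TV}(\sqrt n(\widehat{TCV}_a-KCV),\sqrt{v_a}\,G_{\rm fix})\to0$ uniformly.*

*Proof.* See Appendix D. ∎

A threshold as in (c) exists whenever $d^2/n\to0$. Thus these jumps do not reduce the attainable range.

## 4 Examples: Kernels with Vanishing Cubic Integral

Let $\phi(u)=2(1-2|u|)_+$. The kernel
$$K(u)=\tfrac43\big\{\phi(u)-2\phi(16u-12)-2\phi(16u+12)\big\}$$
is even, and its three pieces have disjoint supports. Hence $\int K=\frac43(1-\frac4{16})=1$, while $\int K^3$ is proportional to $1-\frac{16}{16}=0$. It has $r=s=q=2$.

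Higher orders are also available. Let $K_0$ be an even Lipschitz kernel of order at least $2j$, with compact support in $(-1,1)$. Put
$$g(u)=\sum_{l=0}^{2j}(-1)^l\binom{2j}l\phi(u-l).$$
The moments of $g$ of order below $2j$ vanish. By Dixon's identity, $\int g^3=(-1)^j(3j)!\,(j!)^{-3}\int\phi^3\neq0$. Choose $u_0<1$ to the right of the support of $K_0$. For small $\epsilon$, set
$$K(u)=K_0(u)+c\,g\big((u-u_0)/\epsilon\big)+c\,g\big((-u-u_0)/\epsilon\big).$$
This even kernel has order at least $2j$, and $\int K^3=\int K_0^3+2c^3\epsilon\int g^3$ can be given any value. Making it zero requires $c=O(\epsilon^{-1/3})$, which raises $\int K^2$ by only $O(\epsilon^{1/3})$.

Table 1 gives the resulting exponents.

**Table 1.** The largest exponent $\alpha$ in Theorem 3 within each class of kernels.

| Smoothness $\beta$ | $K\ge0$ | $\int K^3\ne0$ | $\int K^3=0$ |
|---|---|---|---|
| $1/2$ | $1/7$ | $1/7$ | $1/5$ |
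| $1$ | $1/5$ | $1/5$ | $2/7$ |
| $2$ | $1/4$ | $1/4$ | $4/11$ |
| $3$ | $1/4$ | $3/11$ | $2/5$ |
| $\ge4$ | $1/4$ | $2/7$ | $2/5$ |

## 5 Concluding Remarks

Under our assumptions, we have found the exact range of dimensions in which the Gaussian limits of MW hold in total variation. Negative kernel values are usually introduced to reduce bias. They can also remove skewness, and this enlarges the range by a power of $n$ even for rough covariance paths.

The lower bounds concern the law of the whole matrix. Particular statistics may remain well approximated in larger dimensions. We have not treated leverage, microstructure noise or general non-quadratic estimators, and we make no claim about finite-sample accuracy.

## Appendix A. Proof of Theorem 1

### A.1 Notation and Gaussian inequalities

Constants $c,C>0$ may change from line to line. They never depend on $d$, $n$ or $N$. The eigenvalues of $\Omega_w$ lie in $[c,C]$. For complex symmetric $z$, put
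$$|z|^2=\operatorname{tr}(\bar z\,\Omega_wz),\qquad z_i=\Sigma_i^{1/2}z\Sigma_i^{1/2}.$$
Then $|z|\asymp\|z\|_F$. Gradients, distances and projections refer to the norm $|\cdot|$.

Let $U,V,V'$ be independent with law $\mathcal N(0,\Omega_w^{-1})$. They are standard Gaussian for this norm. Put $Z=U+\mathrm iV$ and $Z'=U+\mathrm iV'$. By Anderson's inequality and the usual norm bound for a Gaussian symmetric matrix, there is a constant $A$ such that, with $\rho=A\sqrt d$, we have $P(\|U\|>\rho)\to0$ as $d\to\infty$.

We use four facts about a standard Gaussian vector $\xi$.

- **(G1) Hypercontractivity.** A real or vector-valued polynomial $F$ of degree $k$ satisfies $\|F(\xi)\|_{L^4}\le3^{k/2}\|F(\xi)\|_{L^2}$.
- **(G2) The Poincaré and Maurey–Pisier inequalities** (Pisier, 1986). For Lipschitz $f$, $\operatorname{Var}f\le E|\nabla f|^2$ and $Ee^{f-Ef}\le E\exp(\pi^2|\nabla f|^2/8)$.
- **(G3) Isoperimetry.** If $P(\xi\in\mathcal A)\ge1/2$, then $P(\operatorname{dist}(\xi,\mathcal A)>y)\le e^{-y^2/2}$.
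- **(G4) The second-order Poincaré inequality** (Chatterjee, 2009, Theorem 2.2). For a non-constant real polynomial $F$, the total variation distance from $F(\xi)$ to the normal law with the same mean and variance is at most $2\sqrt5\,(E|\nabla F|^4)^{1/4}(E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F$.

### A.2 Cumulants: proof of (a)

Let $Y$ be centred Gaussian. By Wick's formula, the joint cumulant of $Y_{a_1}Y_{a_2},\dots,Y_{a_{2k-1}}Y_{a_{2k}}$ is a sum of products of covariances. The sum runs over the set $\mathcal M_k$ of pairings of $\{1,\dots,2k\}$ that form a single cycle together with $\{1,2\},\dots,\{2k-1,2k\}$. We have $|\mathcal M_3|=8$ and $|\mathcal M_4|=48$.

Let $\tilde\kappa_k$ be the cumulant tensor of $S$ for zero means, so that $\|\tilde\kappa_k\|_F\asymp\|\kappa_k\|_F$. For a pair $(i,j)$ write $p_l=\operatorname{tr}\{(\Sigma_i\Sigma_j)^l\}$. Squaring and summing over all coordinates gives
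$$\|\tilde\kappa_k\|_F^2=\sum_{i,j}w_i^kw_j^k\sum_{\pi,\pi'\in\mathcal M_k}\ \prod_{\text{cycles of }\pi\cup\pi'}p_{\,\text{length}/2}. \tag{3}$$
Put
$$T_k=\Big\|\sum_iw_i^k\Sigma_i^{\otimes k}\Big\|_F^2=\sum_{i,j}w_i^kw_j^kp_1^k .$$

For $k=4$, all terms in (3) are non-negative and $p_l\le p_1^l$. Hence $48T_4\le\|\tilde\kappa_4\|_F^2\le48^2T_4$. Since $p_1\asymp d$, we have $T_4\asymp d^4(\sum w_i^4)^2$.

For $k=3$, the triangle inequality gives $\|\tilde\kappa_3\|_F^2\le64T_3$. Each element of $\mathcal M_3$ shares one pair with three others, and no pair with the remaining four. The inner sum in (3) is therefore
$$8(p_1^3+3p_1p_2+4p_3)=4p_1^3+4(p_1^3+6p_1p_2+8p_3).$$
The last bracket equals $\frac1{15}\langle EY_i^{\otimes6},EY_j^{\otimes6}\rangle$, which is a positive semidefinite kernel in $(i,j)$. Thus $\|\tilde\kappa_3\|_F^2\ge4T_3$, whatever the signs of the weights. This proves (a).

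### A.3 The ratio of densities

To prove (b), it suffices to consider sequences along which $\sigma\to\sigma_0\in[0,\infty]$. In A.3–A.5 we assume $\sigma_0<\infty$. Since $\sum w_i^4\asymp1/N$, part (a) gives
$$d^2\le CN .$$

We may also assume $d\to\infty$. Indeed, if $d$ is bounded, append independent standard normal coordinates up to dimension $\lfloor N^{1/4}\rfloor$. This cannot decrease the distance, and $\sigma\to0$ both before and after.

Consider the tube $\|\operatorname{Re}z\|\le2\rho$. For large $N$, the Hermitian part of $I-2w_iz_i$ lies between $I/2$ and $3I/2$ there. Hence $Q_i=(I-2w_iz_i)^{-1}$ satisfies
$$\|Q_i\|\le2,\qquad\|Q_i-I\|\le CN^{-1/2}\|z\| .$$
On the tube, $Ee^{\operatorname{tr}(zS)}=e^{\psi(z)+M(z)}$, where
$$\psi(z)=-\sum_i\Big\{\tfrac12\log\det(I-2w_iz_i)+w_i\operatorname{tr}z_i\Big\},\qquad M(z)=\tfrac12\sum_im_i^\top\Sigma_i^{-1/2}(Q_i-I)\Sigma_i^{-1/2}m_i .$$
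We take the holomorphic branch with $\psi(0)=0$. By (1),
$$|M(z)|\le C\min(1,N^{-1/2}\|z\|). \tag{4}$$

Put $R(z)=\psi(z)-\frac12\operatorname{tr}(z\,\Omega_wz)$. Let $\mathcal P$ be the sum of the Taylor terms of $R$ of degrees three and four. Differentiation gives
$$DR(z)[u]=4\sum_iw_i^3\operatorname{tr}(z_iQ_iz_iu_i),$$
$$D^2R(z)[u,u']=2\sum_iw_i^2\operatorname{tr}(Q_iu_iQ_iu_i'-u_iu_i'),$$
$$D(R-\mathcal P)(z)[u]=16\sum_iw_i^5\operatorname{tr}(z_i^2Q_iz_i^2u_i).$$
Consequently, on the tube,
$$|DR(z)[u]|\le CN^{-1/2}\,|z|^2\,\|u\|, \tag{5}$$
$$|D^2R(z)[u,u']|\le CN^{-1/2}\,\|z\|\,|u|\,|u'|, \tag{6}$$
$$|D(R-\mathcal P)(z)[u]|\le CN^{-3/2}\sqrt d\,\|z\|^4\,|u|. \tag{7}$$

For real $x,t$ with $\|x\|\le\rho$, let $F_x(t)=\psi(x)-\operatorname{Re}\psi(x+\mathrm it)$. Then
$$F_x(t)=\tfrac14\sum_i\log\det(I+4w_i^2\tilde t_i^{\,2}),\qquad\tilde t_i=(I-2w_ix_i)^{-1/2}\,\Sigma_i^{1/2}t\,\Sigma_i^{1/2}\,(I-2w_ix_i)^{-1/2}.$$
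The ordered singular values of $\tilde t_i$ are at least $c$ times those of $t$. Using $\log(1+\vartheta y)\ge\vartheta\log(1+y)$ with $\vartheta=cNw_i^2\le1$, we obtain a constant $c_0>0$ with
$$F_x(t)\ge2c_0N\log\det(I+t^2/N). \tag{8}$$

Next, for large $N$,
$$\int_{\mathbb S}\det(I+t^2/N)^{-c_0N}dt\le\int_{\mathbb S}e^{-c_0\operatorname{tr}(y^2)/2}\,dy\le e^{Cd^2}. \tag{9}$$
To see this, pass to the eigenvalues $\lambda_j$ of $t$, with Jacobian proportional to $\prod_{j<l}|\lambda_j-\lambda_l|$. Substitute $\lambda_j=\sqrt N\tan\vartheta_j$ and $y_j=\sqrt N\vartheta_j$. Then
$$|\lambda_j-\lambda_l|\le\frac{|y_j-y_l|}{\cos\vartheta_j\cos\vartheta_l}.$$
Each $\cos\vartheta_j$ appears with total power $2c_0N-d-1\ge c_0N$, and $\cos\vartheta\le e^{-\vartheta^2/2}$ for $|\vartheta|<\pi/2$. This gives (9).

By (4), (8) and (9), the function $t\mapsto Ee^{\operatorname{tr}((x+\mathrm it)S)}$ is integrable. So $S$ has a continuous density $f_S$, and for every $y$,
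$$f_S(y)=(2\pi)^{-\dim\mathbb S}\int\exp\big\{(\psi+M)(x+\mathrm it)-\operatorname{tr}((x+\mathrm it)y)\big\}\,dt .$$
At $y=\Omega_wx$ the exponent equals $(R+M)(x+\mathrm it)-|x|^2/2-|t|^2/2$. The same formula with $R+M=0$ gives the density $f_G$. Therefore
$$L(x):=\frac{f_S(\Omega_wx)}{f_G(\Omega_wx)}=E\,e^{(R+M)(x+\mathrm iV)}\qquad\text{for }\|x\|\le\rho. \tag{10}$$
Moreover, $\mathrm{TV}(S,G)=E(1-L(U))_+$.

### A.4 Large frequencies

We claim that for each fixed $\epsilon>0$,
$$\sup_{\|x\|\le\rho}E\Big[e^{\operatorname{Re}R(x+\mathrm iV)}\,\mathbb 1\{\|V\|>\epsilon\sqrt N\}\Big]\to0. \tag{11}$$
We use the identity $\operatorname{Re}R(x+\mathrm it)=R(x)+|t|^2/2-F_x(t)$ and split the region in two.

*The region $|t|>B\sqrt N$.* By (5), $|R(x)|\le Cd^2$. The normalizing constant in the density of $V$ is at most $e^{Cd^2}$. On this region, $\det(I+t^2/N)\ge1+cB^2$. Apply this bound to one half of the exponent in (8), and (9) to the other half. The contribution of the region is at most
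$$e^{Cd^2}(1+cB^2)^{-c_0N}.$$
Since $d^2\le CN$, this tends to zero for a large constant $B$, which we now fix.

*The region $|t|\le B\sqrt N$, $\|t\|>\epsilon\sqrt N$.* Here a loss of $e^{Cd^2}$ would be too large. We use instead that $R$ changes little under a perturbation of typical operator norm, in the spirit of Chatterjee and Dembo (2016).

Let $t^0$ be the projection of $t$ on the convex set $\{\|\cdot\|\le\rho\}$. Put $t^1=t-t^0$ and $\delta(t)=|t^1|$. Then $\delta(t)\le B\sqrt N$, and $\|t^1\|\ge\epsilon\sqrt N/2$ for large $N$.

The segment from $\mathrm it^1$ to $x+\mathrm it$ lies in the tube and satisfies $|z|\le C\sqrt N$. Its direction $x+\mathrm it^0$ has operator norm at most $2\rho$. By (5) and (8),
$$\operatorname{Re}R(x+\mathrm it)\le\operatorname{Re}R(\mathrm it^1)+C\sqrt{Nd}\le\tfrac12\delta(t)^2-2c_0N\log(1+\epsilon^2/4)+o(N).$$
By (G3),
$$E\Big[e^{\delta(V)^2/2}\,\mathbb 1\{\delta(V)\le B\sqrt N\}\Big]\le1+\int_0^{B\sqrt N}y\,e^{y^2/2}P(\delta(V)>y)\,dy\le1+\frac{B^2N}2 .$$
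The contribution of this region is thus exponentially small. This proves (11).

### A.5 The limit of the ratio

Let $\mathcal C=\{x+\mathrm it:\|x\|\le\rho,\ \|t\|\le\epsilon\sqrt N\}$. This set is convex, and $P(Z\in\mathcal C)\to1$. Put
$$\Xi=e^{(R+M)(Z)}\,\mathbb 1\{Z\in\mathcal C\},\qquad\ell=E[\Xi\mid U],$$
and define $\Xi'$ from $Z'$ in the same way. The symmetry $V\mapsto-V$ shows that $\ell$ is real. By (4), (10) and (11), $L(U)-\ell\to0$ in probability.

*Step 1: reduction to a polynomial.* Let $\Pi_0$ be the projection on the complex ball $\|z\|\le2\rho$. By (7), $(R-\mathcal P)\circ\Pi_0$ has Lipschitz constant at most $Cd^{5/2}N^{-3/2}\to0$.

This function has mean zero at $Z$. Indeed, multiplication by $e^{\mathrm i\vartheta}$ preserves the law of $Z$ and commutes with $\Pi_0$, while $R-\mathcal P$ is holomorphic and vanishes at zero. The Poincaré inequality and (4) now give
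$$(R+M)(Z)-\mathcal P(Z)\to0\quad\text{in probability}. \tag{12}$$

In orthonormal coordinates, $\mathcal P(z)=\langle\kappa_3,z^{\otimes3}\rangle/3!+\langle\kappa_4,z^{\otimes4}\rangle/4!$. Distinct monomials in $Z$ are orthogonal. So $\mathcal P(Z)$ and its gradient have second moments at most $C\sigma^2$.

*Step 2: uniform integrability.* Let $\Pi$ be the projection on $\mathcal C$. Put $f=\operatorname{Re}R\circ\Pi$, and let $\chi(z)$ be the norm of the functional $DR(\Pi z)$. Then $|\nabla f|\le\chi$.

By (6), $\chi$ is $C\epsilon$-Lipschitz for large $N$. By (7) and Step 1, $\chi(Z)$ is tight. Fix $\epsilon$ small. Then (G3) gives $E\exp(9\pi^2\chi(Z)^2/8)\le C$. By (G2), both $\operatorname{Var}f(Z)$ and $Ee^{3(f(Z)-Ef(Z))}$ are bounded. Since $f(Z)$ is tight, its mean is bounded too. Hence
$$E|\Xi|^3\le C. \tag{13}$$

*Step 3: joint normality.* Put $H(x)=E\,\mathcal P(x+\mathrm iV)$. For scalar standard normal $\xi$, $E(y+\mathrm i\xi)^j$ is the $j$-th Hermite polynomial in $y$. So $H$ is obtained from $\mathcal P$ by replacing monomials with Hermite polynomials. It follows that $EH(U)=0$ and $EH(U)^2=\sigma^2$. Rotation invariance and conditioning on $U$ give
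$$E\,\mathcal P(Z)=E\,\mathcal P(Z)^2=0,\qquad E\,\mathcal P(Z)\mathcal P(Z')=E\,\mathcal P(Z)H(U)=\sigma^2. \tag{14}$$

The degree $k$ term of $\mathcal P$ is $2^{k-1}k^{-1}\sum_iw_i^k\operatorname{tr}z_i^k$. Its Hessian has operator norm at most $C(\|z\|/\sqrt N)^{k-2}$, which tends to zero in $L^4$ at $z=Z$. By Jensen's inequality the same holds for $H$ at $U$.

Apply (G4) to real linear combinations of the real and imaginary parts, bounding the gradients by (G1). Combinations whose variance tends to zero converge trivially. Along a subsequence,
$$\big(\mathcal P(Z),\mathcal P(Z'),H(U)\big)\Rightarrow(\zeta,\zeta',\eta).$$
The limit is centred and jointly Gaussian, has $E\eta^2=\sigma_0^2$, and satisfies (14) with $\sigma_0$ in place of $\sigma$.

*Step 4: identification.* By (14), $\zeta-\eta$ is independent of $\eta$, and $E(\zeta-\eta)^2=-\sigma_0^2$. Hence
$$E[e^\zeta\mid\eta]=e^{\eta-\sigma_0^2/2}=:g(\eta),\qquad Ee^{\zeta+\zeta'}=e^{\sigma_0^2}=Eg(\eta)^2 .$$
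Let $g_j=\min(g,j)$. By (13), $\Xi$ and $\Xi\Xi'$ are uniformly integrable. With (12) we get
$$E\ell^2=E\,\Xi\Xi'\to Eg(\eta)^2,\qquad E[\ell\,g_j(H(U))]=E[\Xi\,g_j(H(U))]\to E[g(\eta)g_j(\eta)].$$
Therefore $E\{\ell-g_j(H(U))\}^2\to E\{g(\eta)-g_j(\eta)\}^2$. The right side tends to zero as $j\to\infty$. It follows that $L(U)\Rightarrow g(\eta)$, and
$$\mathrm{TV}(S,G)\to E(1-g(\eta))_+=2\Phi(\sigma_0/2)-1 .$$

### A.6 The case $\sigma\to\infty$

For a set $\mathcal I$ of coordinates, let $T(\mathcal I)$ be the value of $T_3+T_4$ for the corresponding principal submatrices. It is a sum of non-negative terms, each involving at most eight coordinates. If $|\mathcal I|\ge16$, averaging shows that some coordinate can be deleted while keeping at least half of $T(\mathcal I)$. If $|\mathcal I|<16$, then $T(\mathcal I)\le C/N$.

So, for each fixed $B>0$ and large $N$, successive deletions give a set with $B\le T(\mathcal I)\le2B$. By A.2, its value of $\sigma^2$ lies in $[cB,CB]$. Passing to a submatrix cannot increase total variation. The case already proved gives
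$$\liminf\mathrm{TV}(S,G)\ge2\Phi(\sqrt{cB}/2)-1 .$$
Letting $B\to\infty$ completes the proof of (b).

### A.7 Proof of (c)

Let $\varepsilon=\mathrm{TV}(S,G')$. A non-zero linear functional of $S$ is a non-constant Gaussian polynomial, so it has no atoms. Thus $G'$ is non-degenerate once $\varepsilon<1$. Couple the two elements so that $P(S\ne G')=\varepsilon$.

Let $F$ be a polynomial of degree at most four with $EF(G')=0$ and $EF(G')^2=1$. Then $F(S)$ is a Gaussian polynomial of degree at most eight. By Hölder's inequality and (G1),
$$\|F(S)\|_{L^2}\le1+\varepsilon^{1/4}\|F(S)\|_{L^4}\le1+81\,\varepsilon^{1/4}\|F(S)\|_{L^2}.$$
For small $\varepsilon$ this gives $\|F(S)\|_{L^2}\le2$. By Cauchy–Schwarz,
$$|EF(S)|=\big|E[(F(S)-F(G'))\,\mathbb 1\{S\ne G'\}]\big|\le3\sqrt\varepsilon. \tag{15}$$

Use coordinates in which $G'$ is standard, and take the supremum in (15) over linear and quadratic $F$. The mean of $S$ tends to zero and its covariance tends to the identity, both in Frobenius norm. Since the spectrum of $\Omega_w$ lies in $[c,C]$, the last two claims of (c) follow.

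By Lemma 1, $\mathrm{TV}(S,G)\to0$. We may therefore apply (15) with $G$ in place of $G'$ and with $F(y)=H(\Omega_w^{-1}y)/\sigma$. For a standardized vector, the Hermite moments of orders three and four equal the cumulants. Hence $EF(S)=\sigma$, and $\sigma\to0$. ∎

## Appendix B. Proof of Theorem 2

From now on, put $\gamma=\min(\beta,1)$ and
$$N=nh,\qquad u_i=\frac{t_{i-1}-\tau}h,\qquad w_i=\frac{K(u_i)}{\sqrt N},\qquad Y_i=\sqrt n\,\Delta_iX,\qquad\Sigma_i=n\int_{t_{i-1}}^{t_i}\Sigma(t)\,dt .$$
For either type of bandwidth, the hypotheses of Theorem 1(b) hold for large $n$, and
$$\sqrt N\,\widehat{KCV}=S+\sum_iw_i\Sigma_i .$$
Define $J_k=\int K^k(u)\,\Sigma(\tau+hu)^{\otimes k}du$, where the integral runs over $\tau+hu\in[0,1]$. A combination of tensors $\Sigma^{\otimes2}$ determines the same combination of operators $x\mapsto2\Sigma x\Sigma$. This linear map increases Frobenius norms by a factor of at most two.

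**(a)** Here $KCV=J_1$, and $J_2$ determines the covariance of $\sqrt h\,G_{\rm fix}$. Since $2\gamma>1/2$, Lemma 2 gives
$$\Big\|\sum_iw_i^3\Sigma_i^{\otimes3}-N^{-1/2}J_3\Big\|_F\le\frac{Cd^{3/2}}n\le\frac{Cd^2}n .$$
The order of $\sigma_n$ now follows from Theorem 1(a).

Suppose $\sigma_n$ is bounded, so that $d=O(\sqrt n)$. By Lemma 2, the centring error $\sum w_i\Sigma_i-\sqrt NJ_1$ has Frobenius norm $O(\sqrt{d/n})$. The covariance error is $O(d/n+dn^{-2\gamma})$. Both tend to zero, so Theorem 1(b) and Lemma 1 give the formula for the distance.

If $\sigma_n\to\infty$, apply the bounded case to the coordinates selected in A.6. They satisfy the same assumptions, and so the distance tends to one.

We always have $\|J_3\|_F\le Cd^{3/2}$, so $d^3/n\to0$ is sufficient. For necessity, choose a polynomial $\varphi$, possibly zero, and a small $c>0$ with
$$\int_0^1K_h^3(t-\tau)(1+c\varphi(t))\,dt\neq0 .$$
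This is possible by the Weierstrass theorem. The path $\Sigma=(1+c\varphi)^{1/3}I$ satisfies Assumption 2 and has $\|J_3\|_F\asymp d^{3/2}$.

If $K\ge0$, every path has this property, because
$$\|J_3\|_F^2=\iint K^3(u)K^3(u')\,\big\{\operatorname{tr}\Sigma(\tau+hu)\Sigma(\tau+hu')\big\}^3\,du\,du' .$$

**(b)** Given the multipliers, the weights $\omega_iw_i$ satisfy the hypotheses of Theorem 1(b). Let $(e_1,e_2,e_3)=(1,v_a,0)$. For a complete block $\mathcal B$ and $k\le3$, put
$$D_{\mathcal B,k}=\sum_{i\in\mathcal B}(\omega_i^k-e_k)\,w_i^k\,\Sigma_i^{\otimes k}.$$
These tensors are centred and independent across blocks. The coefficients $\omega_i^k-e_k$ sum to zero over a block. The regularity of $K$ and $\Sigma$ therefore gives $\|D_{\mathcal B,k}\|_F\le C(d/n)^{k/2}n^{-\gamma}$. Hence
$$E\Big\|\sum_{\mathcal B}D_{\mathcal B,k}\Big\|_F^2\le C(d/n)^{k-1}\,d\,n^{-2\gamma}\to0 .$$
The incomplete block contributes $O((d/n)^{k/2})$.

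The cases $k=1,2$, together with Lemma 2, show that the conditional centring and covariance errors tend to zero in probability. The case $k=3$ and $d^2/n\to0$ show that the conditional value of $\sigma$ does too. Theorem 1(b) and Lemma 1 give the conditional statement. Averaging over the multipliers gives the unconditional one.

**(c)** Diagonalize $(c_{ij})$ by an orthogonal matrix. The rotated returns are again independent with the same Gaussian law. After centring and scaling, the estimator has the law of $S$ with at most $n$ weights and $\sum w_i^2=1$. Then $\sum w_i^4\ge1/n$, and Theorem 1(a) and (c) give $d^2/n\to0$. ∎

## Appendix C. Proof of Theorem 3

*Sufficiency.* Assume (2). Then $d^2/N\to0$ and, for large $n$, $d^2h^{2\beta}\le dNh^{2b}\to0$. Hence $dh^{\min(\beta,s)}\to0$. Also
$$n^{-2\gamma}\le h^{2\gamma}\le h^{\min(\beta,s)}.$$
By Lemma 2, the centring error and the covariance error relative to $G_{\rm spot}$ are at most
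$$C\sqrt{dN}\,(h^b+N^{-1})\qquad\text{and}\qquad Cd\,(h^{\min(\beta,s)}+N^{-1}).$$
Both tend to zero.

If $q=3$, then $T_3\le Cd^3/N\to0$. If $q=2$, then $\int K^3=0$, and Lemma 2 gives
$$T_3\le C\,\frac{d^3}N\,(h^{2\gamma}+N^{-2})=C\,\frac{d^2}N\,\big(dh^{2\gamma}+dN^{-2}\big)\to0 .$$
In both cases $\sigma\to0$ uniformly. Theorem 1(b) and Lemma 1 finish the argument.

*Necessity.* Take $\mu=0$ and $\Sigma(t)=v(t)I$. By Theorem 1(c), along any sequence of such models, $\sigma$ and both errors must tend to zero.

First let $v=1$. Theorem 1(a) gives $d^2/N\to0$. If $\int K^3\ne0$, it also gives $d^3/N\to0$. This is the third condition in (2).

Next, if $r<\beta$, let $v(t)=1+c(t-\tau)^r$. If $r\ge\beta$, let $v(t)=1+ch^\beta\varphi((t-\tau)/h)$, where $\varphi$ is smooth and compactly supported, $\varphi(0)=0$ and $\int K\varphi\ne0$. For small $c$ these paths satisfy Assumption 2. By Lemma 2, the centring error has norm
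$$\sqrt{dN}\,\big|c'h^b+O(N^{-1})\big|,\qquad c'\ne0 .$$
This gives the first condition.

Finally, let $v(t)^2=1+c(t-\tau)^s$. We have $\int u^sK^2\ne0$. The path is smooth, so Lemma 2 applies with $\gamma=1$. The covariance error is $c''h^s+O(N^{-1})$ times the identity of $\mathbb S$, with $c''\ne0$. That identity has Frobenius norm of order $d$. This gives the second condition.

*Existence of a bandwidth.* Conditions (2) say that
$$d^{\,q}/n\ll h\ll\min\{(dn)^{-1/(2b+1)},\ d^{-1/s}\}.$$
This is possible exactly when $d^{\,q(2b+1)+1}=o(n^{2b})$ and $d^{\,qs+1}=o(n^s)$. ∎

## Appendix D. Proof of Theorem 4

By Gaussian concentration and a union bound, with probability at least $1-1/n$ every increment of the continuous part has length at most
$$\sqrt{\Lambda/n}\,\big(n^{-1/2}+\sqrt d+2\sqrt{\log n}\big)\le\tfrac12\sqrt{\varrho_n}, \tag{16}$$
for large $n$. On this event, no interval without a jump is discarded.

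**(a)** The intervals with non-zero weight contain a jump with probability $O(h)$. So, with probability tending to one uniformly, $\widehat{TCV}$ equals the kernel estimator computed from the continuous part.

**Sufficiency in (b) and (c).** Assumption 4 and $\sqrt n\varrho_n\to0$ imply $d^2/n\to0$. Condition on the jump process and on the multipliers. The number $j$ of intervals containing a jump is tight, so we may treat it as bounded.

Set the weights of these intervals to zero. For $k\le3$, this changes the sum of the tensors $w_i^k\Sigma_i^{\otimes k}$, with or without multipliers, by $O(j(d/n)^{k/2})=o(1)$. By the argument of Appendix B, the untruncated sum over the remaining intervals has the stated Gaussian approximation. By (16), truncation changes that sum only with vanishing probability.

The intervals with jumps add a matrix that is conditionally independent of this sum. After multiplication by $\sqrt n$, its Frobenius norm is at most $Cj\sqrt n\,\varrho_n\to0$. Condition on this matrix and apply Lemma 1.

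**Necessity in (b).** Jumps of size zero, together with (16) and Theorem 2(a), force $d^3/n\to0$.

Suppose that $\sqrt n\varrho_n\ge4\epsilon>0$ along a subsequence. Take $\mu=0$ and $\Sigma=I$. Let every jump equal $\epsilon^{1/2}n^{-1/4}e$ for a unit vector $e$. With probability tending to one, no interval contains two jumps and, by (16), no interval is discarded. If $\tau_l$ are the jump times, then
$$\sqrt n\,e^\top(\widehat{TCV}-KCV)\,e\ \Rightarrow\ \mathcal N\Big(0,\,2\int_0^1K_h^2(t-\tau)\,dt\Big)+\epsilon\sum_lK_h(\tau_l-\tau).$$
The two terms are independent and the second is non-degenerate. The limit therefore differs from the law of $e^\top G_{\rm fix}\,e$. ∎

## Appendix E. Lemmas

**Lemma 1.** *Consider two sequences of Gaussian laws, one of which has covariance eigenvalues in $[c,C]$. If the differences of their means and of their covariances tend to zero in Frobenius norm, then their total variation distance tends to zero.*

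*Proof.* Once the differences are small, the Kullback–Leibler divergence is at most a constant times the sum of their squared norms. Apply Pinsker's inequality. ∎

**Lemma 2.** *Under Assumptions 1–3, for $k=1,2,3$,*
$$\Big\|N^{k/2-1}\sum_iw_i^k\,\Sigma_i^{\otimes k}-J_k\Big\|_F\le Cd^{k/2}\big(N^{-1}+\mathbb 1_{\{k>1\}}\,n^{-2\gamma}\big).$$
*If $h\to0$, then also*
$$\Big\|J_k-\Sigma(\tau)^{\otimes k}\int K^k\Big\|_F\le Cd^{k/2}h^{b_k},\qquad(b_1,b_2,b_3)=\big(b,\ \min(\beta,s),\ \gamma\big).$$

*Proof.* View the tensors as operators on $(\mathbb R^d)^{\otimes k}$. Their Frobenius norms are at most $d^{k/2}$ times their operator norms, so it suffices to bound the latter.

For the first claim, replacing $K^k(u)$ by $K^k(u_i)$ on each sampling interval costs $O(1/N)$ in total. On the $i$-th interval write $\Sigma(t)=\Sigma_i+D_i(t)$. Then $D_i$ has average zero and $\|D_i(t)\|\le Cn^{-\gamma}$. In the expansion of $\Sigma(t)^{\otimes k}$, the terms linear in $D_i$ integrate to zero. The other error terms are $O(n^{-2\gamma})$, and they are absent if $k=1$.

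For the second claim, the product rule shows that $t\mapsto\Sigma(t)^{\otimes k}$ has smoothness $\beta$ in operator norm, with constants independent of $d$. Expand it around $\tau$, with remainder $O(h^\beta)$. For $k=1$, the terms of degrees $1,\dots,r-1$ integrate to zero. For $k=2$, those of degrees $1,\dots,s-1$ do. For $k=3$, Hölder continuity of order $\gamma$ suffices. ∎
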